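# The price of loss adaptation over convex function classes

Claude

*Autonomous unpublished manuscript*

We ask how close one estimator can come to being minimax for all loss functions over a fixed convex class in the white noise model. The losses are all powers of all seminorms. For every compact convex class with metric entropy of order $\epsilon^{-1/\alpha}$, every estimator exceeds the minimax error for some loss by a factor $n^{1/(8\alpha+2)}$, up to logarithms. A factor $n^{1/\max(6\alpha+1,\,4\alpha+2)}$ always suffices, again up to logarithms. Neither exponent can be improved: the exact exponent is found for all convex Besov balls that are compact in $L^2$, and these exponents fill the range between the two. For each symmetric class the price is determined, within one logarithm, by the trade-off between a single global loss and the linear functionals. The lower bound comes from a constrained risk inequality that uses only the entropy of the class.

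Keywords: Besov class; constrained risk inequality; loss adaptation; metric entropy; plug-in estimation; undersmoothing; white noise model

## 1. Introduction

An estimate of a function is usually reported once and then put to many uses. One user wants a value at a point, another a derivative, and a third a collection of integrals. Each use has its own loss function, and minimax theory supplies a separate estimator for each.

Cai, Low and Zhao (2007) asked whether, over a fixed parameter space, one estimator can be optimal for different losses. They called this loss adaptation. Over a Besov ball with $p<\infty$ they showed that a globally rate-optimal estimator must lose a logarithmic factor under pointwise loss, and need lose no more. For $p=\infty$ nothing is lost.

Several results suggest that loss adaptation should always be cheap. Wavelet thresholding is within a logarithm of minimax for a wide range of Besov and Triebel losses (Donoho *et al.* 1995). Over Hölder balls one estimator attains the optimal rate in all $L^r$ norms (Schmidt-Hieber 2013). Without noise, any member of the class that fits the data is optimal within a factor of two in every seminorm (Micchelli and Rivlin 1977). In the other direction, Bickel and Ritov (2003) showed that a rate-optimal density estimator cannot be efficient for all bounded linear functionals. The statistical results just mentioned concern particular classes and particular lists of losses. They leave open what it costs not to know the loss at all, and how this cost depends on the class.

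We show that the cost is a power of $n$ for *every* compact convex class whose entropy grows like a power. If the entropy is of order $\epsilon^{-1/\alpha}$, the exponent is at least $1/(8\alpha+2)$ and at most $1/\max(6\alpha+1,4\alpha+2)$. No symmetry, basis or smoothness structure is assumed. For the Besov ball $B^\alpha_{p,q}(M)$ the exponent is exactly

$$\frac{1}{(4+2\bar p)\alpha+\bar p},\qquad \bar p=\min(p,2).$$

Thus Hölder and Sobolev balls have the smallest exponent among all convex classes of the same entropy, and even for them the price is polynomial. We also show that a conflict between global and local risks accounts for the whole price. Over a symmetric class, an estimator that does well for the norm of the class and for linear functionals does well, up to a logarithm, for every loss.

The general results are stated in Section 2. Section 3 treats Besov balls and Section 4 the balls of uniformly smooth norms. Section 5 contains the constrained risk inequality behind the general lower bound. The remaining proofs are in Section 6.

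## 2. The price of loss adaptation

We observe

$$\mathrm dY(t)=f(t)\,\mathrm dt+\sigma\,\mathrm dW(t),\qquad 0\le t\le 1,\qquad \sigma=n^{-1/2},\tag{1}$$

where $W$ is a standard Brownian motion. We abbreviate this to $Y=f+\sigma Z$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. Except for Besov balls, only the Hilbert space structure is used, so the results also hold on other domains.

Throughout, $\mathcal F\subset L^2$ is compact and convex, with diameter $\Delta>0$. Let $\mathcal K=\mathcal F-\mathcal F$, let $V$ be its linear span, and put

$$\|g\|_{\mathcal K}=\inf\{t>0:g\in t\mathcal K\}.$$

Estimators take values in $\mathcal F+V$. If $\mathcal F=-\mathcal F$, we call $\mathcal F$ symmetric. It is then the unit ball of $\|\cdot\|_{\mathcal F}=2\|\cdot\|_{\mathcal K}$.

A *loss* is a pair $(N,r)$, where $1\le r<\infty$ and $N$ is a seminorm on $V$ that is bounded and lower semicontinuous on $\mathcal K$. This covers the $L^s$, Sobolev and Besov norms that are bounded on $\mathcal F$. It covers pointwise loss when $\mathcal F$ is compact in $C[0,1]$. Put

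$$R(\hat f;N,r)=\sup_{f\in\mathcal F}\{\mathrm E_fN(\hat f-f)^r\}^{1/r},\qquad R_n(N,r)=\inf_{\hat f}R(\hat f;N,r).$$

The *price* $\Lambda(\hat f)$ is the smallest $\Lambda$ such that $R(\hat f;N,r)\le\Lambda R_n(N,r)$ for every loss. The price of loss adaptation over $\mathcal F$, and its exponent, are

$$\Lambda_n=\inf_{\hat f}\Lambda(\hat f)\ge1,\qquad \kappa=\varlimsup_{n\to\infty}\frac{\log\Lambda_n}{\log n}.$$

Two kinds of loss play a special role. The *global* loss is $\|\cdot\|_{\mathcal K}$. The *local* losses are $|\langle u,\cdot\rangle|$ with $u\in L^2$, the error in a local average being the prototype. With $z\sim N(0,1)$,

$$R_n(\|\cdot\|_{\mathcal K},r)\le1,\qquad R_n(|\langle u,\cdot\rangle|,r)\le\sigma\|u\|(\mathrm E|z|^r)^{1/r}.\tag{2}$$

For the first bound use a constant estimator. For the second, either the loss vanishes on $V$ or some estimator has $\langle u,\hat f\rangle=\langle u,Y\rangle$.

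Let $H(\epsilon)$ be the logarithm of the largest number of points of $\mathcal F$ with pairwise distances at least $\epsilon$. Define $\alpha\in[0,\infty]$ by

$$\frac1\alpha=\varlimsup_{\epsilon\to0}\frac{\log H(\epsilon)}{\log(1/\epsilon)}.$$

When $H(\epsilon)\asymp\epsilon^{-1/\alpha}$, the minimax mean integrated squared error is of order $n^{-2\alpha/(2\alpha+1)}$ (Yang and Barron 1999). Unless called absolute, positive constants $c,C$ may depend on $\mathcal F$. They never depend on $n$ or on the loss.

**Theorem 1.** *For every compact convex class $\mathcal F$,*

$$\frac1{8\alpha+2}\le\kappa\le\frac1{\max(6\alpha+1,\,4\alpha+2)}.\tag{3}$$

*If $0<\alpha<\infty$ and $H(\epsilon)\asymp\epsilon^{-1/\alpha}$ as $\epsilon\to0$, then for all large $n$*

$$\frac{c\,n^{1/(8\alpha+2)}}{(\log n)^2}\le\Lambda_n\le C\,n^{1/\max(6\alpha+1,\,4\alpha+2)}\log n.\tag{4}$$

*The lower bounds remain true if the price is computed using only the global and local losses with $r=2$.*

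This identifies the classes over which loss adaptation is nearly free.

**Corollary 1.** *Some estimator sequence is within a factor $n^{o(1)}$ of minimax, uniformly over all losses, if and only if $H(\epsilon)=\epsilon^{-o(1)}$.*

The next theorem shows that, for each symmetric class and each $n$, the global and local losses already determine the price. Let $\Lambda_n^*$ be the infimum of the numbers $a\ge1$ for which some estimator satisfies

$$\|\hat f-f\|_{\mathcal K}\le a\quad\text{almost surely},\tag{5}$$

$$\{\mathrm E_f|\langle u,\hat f-f\rangle|^r\}^{1/r}\le a\sigma\sqrt r\,\|u\|,\tag{6}$$

for all $f\in\mathcal F$, $u\in L^2$ and $r\ge1$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every symmetric $\mathcal F$ and every $n$,*

$$\Lambda_n^*\le\Lambda_n\le C\Lambda_n^*\log(2+\Delta\sqrt n).$$

*Moreover, every estimator satisfying (5) and (6) has price at most $Ca\log(2+\Delta\sqrt n)$.*

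## 3. Besov classes and a wavelet estimator

Let $\{\psi_{j,k}\}$ be an orthonormal wavelet basis of $L^2[0,1]$ with $2^j$ functions at level $j$. We count the scaling functions as an extra first level, which affects only constants. Put $\theta_{j,k}=\langle f,\psi_{j,k}\rangle$ and $y_{j,k}=\theta_{j,k}+\sigma z_{j,k}$.

For $1\le p,q\le\infty$ and $\alpha>(1/p-1/2)_+$, let $B^\alpha_{p,q}(M)$ be the set of $f$ with

$$\Big\|\Big(2^{j(\alpha+1/2-1/p)}\|\theta_{j,\cdot}\|_{\ell^p}\Big)_j\Big\|_{\ell^q}\le M.$$

Our proof applies equally to any $L^2$-closed ball of an equivalent norm. The entropy of this class is of order $\epsilon^{-1/\alpha}$ (Edmunds and Triebel 1996). Write

$$\bar p=\min(p,2),\qquad \bar s=\alpha+\tfrac12-\tfrac1{\bar p}>0,\qquad \rho_n=n^{1/((4+2\bar p)\alpha+\bar p)}.$$

Choose $J$ with $2^J\asymp\rho_n^{2+\bar p}$, and let $J_1\ge J$ be the smallest integer with $2^{-J_1\bar s}\le\sigma$. With $\lambda=C_1\sqrt{\log n}$, define

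$$\tilde\theta_{j,k}=\begin{cases}y_{j,k},&j<J,\\ \operatorname{sgn}(y_{j,k})(|y_{j,k}|-\lambda\sigma)_+,&J\le j<J_1,\\0,&j\ge J_1.\end{cases}\tag{7}$$

Let $\tilde f$ be the function with these coefficients. Let $\hat f$ be its $L^2$ projection onto $C_2\lambda\rho_nB^\alpha_{p,q}(M)$. Here $C_1$ and $C_2$ are sufficiently large constants.

**Theorem 3.** *Let $\mathcal F=B^\alpha_{p,q}(M)$. For all large $n$,*

$$c\,\rho_n(\log n)^{-1/2}\le\Lambda_n\le\Lambda(\hat f)\le C\rho_n(\log n)^{3/2}.$$

For example, the exponent is $1/10$ for $B^1_{\infty,\infty}$ and $1/7$ for the bump algebra $B^1_{1,1}$. If $\alpha>1/2$, the values $1\le p\le2$ give every exponent in (3). If $0<\alpha\le1/2$, the values $2/(2\alpha+1)<p\le2$ give every exponent in (3) except the upper endpoint. Hence neither bound in (3) can be improved for any $0<\alpha<\infty$.

**Remark.** Like the estimators of Delyon and Juditsky (1996) and Cai, Low and Zhao (2007), rule (7) keeps the coarse levels and thresholds the fine ones. Those estimators keep about $n^{1/(2\alpha+1)}$ coefficients. Here about $n^{1/(2\alpha+\bar p/(2+\bar p))}$ are kept, so the estimator undersmooths by a power of $n$.

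## 4. The case of a uniformly smooth norm

The dependence on $p$ in Theorem 3 has a geometric source. Call a symmetric class *$p$-smooth*, $1<p\le2$, if some norm $\|\cdot\|_*$ equivalent to $\|\cdot\|_{\mathcal F}$ satisfies

$$\|g+f\|_*^p+\|g-f\|_*^p\le2\|g\|_*^p+\gamma\|f\|_*^p,\qquad f,g\in V,\tag{8}$$

for a constant $\gamma$. Subspaces of $L^s$, $1<s<\infty$, satisfy (8) with $p=\min(s,2)$; see Ball, Carlen and Lieb (1994).

**Theorem 4.** *Suppose that $\mathcal F$ is $p$-smooth and $H(\epsilon)\le C\epsilon^{-1/\alpha}$ with $1/2<\alpha<\infty$. Then, for all large $n$,*

$$\Lambda_n\le Cn^{1/((4+2p)\alpha+p)}\log n.$$

Together with Theorem 1, this gives $\kappa=1/(8\alpha+2)$ for every $2$-smooth class with entropy index $\alpha>1/2$. Examples are balls in reproducing kernel Hilbert spaces, and balls in isotropic, anisotropic or mixed Sobolev spaces built on $L^s$ with $2\le s<\infty$.

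The upper bounds for $\alpha>1/2$ in Theorems 1 and 4 come from least squares with a deliberately loose constraint or weak penalty. Relaxing a constraint to improve plug-in estimates is a known device; see van der Laan, Benkeser and Cai (2019).

## 5. A constrained risk inequality for convex classes

Let $h(\epsilon)$ be the logarithm of the largest number of points of $\mathcal F$ whose pairwise distances all lie in $[\epsilon,4\epsilon]$. The following inequality says that an estimator with small bias must have large global risk, unless the entropy of the class hardly changes over a long range of scales.

**Theorem 5.** *Let $a,b\ge1$, and suppose that for all $f\in\mathcal F$*

$$\mathrm E_f\|\hat f-f\|_{\mathcal K}^2\le a^2,\qquad\|\mathrm E_f\hat f-f\|\le b\sigma.\tag{9}$$

*Let $k\ge1$ be an integer such that $\ell=4k^2$ satisfies $\ell2^{-k}a\Delta\le\sigma$. If $\epsilon\ge16\ell b\sigma$ and $h=h(\epsilon)\ge512(\epsilon/\sigma)^4$, then*

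$$H\Big(\frac{\sigma\sqrt h}{2560\,\ell a}\Big)\ge\frac h{1024}.\tag{10}$$

**Proof.** We first find a prior on $\mathcal F$ that is hard to distinguish from its mean. We then show that the linear part of $\hat f$ must nearly reproduce this prior. It therefore transmits noise in many directions, and (9) forces a multiple of $\mathcal K$ to contain that noise.

*Step 1: the prior.* Let $S\subset\mathcal F$ have $e^h$ points with pairwise distances in $[\epsilon,4\epsilon]$. Put $\tau^2=16\epsilon^2/h$ and

$$Q(g)=\sum_{x\in S}\exp\{-\|x-g\|^2/(2\tau^2)\},\qquad g\in L^2.$$

Projecting $g$ onto the convex hull of $S$ does not decrease $Q$. So $Q$ has a global maximizer $m$ in this hull, and $m\in\mathcal F$. Evaluating $Q$ at a point of $S$ gives $Q(m)\ge e^{h/2}$.

Let $\xi$ equal $x-m$ with probability $\exp\{-\|x-m\|^2/(2\tau^2)\}/Q(m)$, for $x\in S$. The inequality $Q(m+\tau^2u)\le Q(m)$ reads

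$$\mathrm Ee^{\langle u,\xi\rangle}\le e^{\tau^2\|u\|^2/2},\qquad u\in L^2.\tag{11}$$

Hence $\mathrm E\xi=0$ and $\mathrm E\langle u,\xi\rangle^2\le\tau^2\|u\|^2$. Also $\|\xi\|\le4\epsilon$, and each atom has mass at most $e^{-h/2}\le1/2$. For an independent copy $\xi'$ it follows that

$$\mathrm E\|\xi\|^2=\tfrac12\mathrm E\|\xi-\xi'\|^2\ge\frac{\epsilon^2}4,\qquad \mathrm Ee^{2\langle\xi,\xi'\rangle/\sigma^2}\le\exp\Big(\frac{512\epsilon^4}{h\sigma^4}\Big)\le e.\tag{12}$$

Let $L_\xi=\exp\{\langle\xi,Z\rangle/\sigma-\|\xi\|^2/(2\sigma^2)\}$ be the likelihood ratio of $m+\xi$ to $m$. We have $\mathrm E_ZL_\xi L_{\xi'}=e^{\langle\xi,\xi'\rangle/\sigma^2}$. By (12), the operator $\mathrm E_\xi(L_\xi\otimes L_\xi)$ on square integrable functions of $Z$ has Hilbert–Schmidt norm at most $e^{1/2}$. Applying this to each coordinate of an $L^2$-valued function $\Gamma(Z)$ gives

$$\mathrm E_\xi\|\mathrm E_Z(\Gamma L_\xi)\|^2\le e^{1/2}\,\mathrm E\|\Gamma\|^2.\tag{13}$$

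*Step 2: the linear part.* By Markov's polynomial inequality (Borwein and Erdélyi 1995), a polynomial $P$ of degree at most $k$ satisfies $|P'(0)|\le\ell\max_{[0,1/2]}|P|$. By finite-dimensional duality there are finitely many nodes $s_i\in[0,1/2]$ and weights $w_i$ such that

$$\sum_i|w_i|\le\ell,\qquad\sum_iw_iP(s_i)=P'(0)$$

for all such $P$. Thus $\sum_iw_is_i^j$ equals $1$ for $j=1$, vanishes for the other $j\le k$, and has absolute value at most $\ell2^{-k}$ for $j>k$.

Put $G(Z)=\hat f(m+\sigma Z)-m$. By (9), $\mathrm E\|G\|_{\mathcal K}^2\le a^2$, and so $\mathrm E\|G\|^2\le a^2\Delta^2$. With $Z'$ an independent copy of $Z$, define

$$U_sG=\mathrm E\{G(sZ+\sqrt{1-s^2}\,Z')\mid Z\},\qquad X=\sum_iw_iU_{s_i}G.$$

The operator $U_s$ multiplies the term of degree $j$ in the Hermite expansion of $G$ by $s^j$. Write the term of degree one as $\sigma AZ$, where $A$ is a Hilbert–Schmidt operator on $L^2$. Then

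$$X=\sigma AZ+\Gamma,\qquad\mathrm E\|\Gamma\|^2\le(\ell2^{-k}a\Delta)^2\le\sigma^2,\qquad\mathrm E\|X\|_{\mathcal K}^2\le\ell^2a^2.\tag{14}$$

The last bound follows from the inequalities of Jensen and Minkowski.

Multiplication by $L_\xi$ shifts the mean of $Z$ to $\xi/\sigma$. Therefore

$$\mathrm E_Z(\sigma AZ\,L_\xi)=A\xi,\qquad \mathrm E_Z(U_sG\,L_\xi)=\mathrm E_{m+s\xi}\hat f-m.$$

Since $m+s\xi\in\mathcal F$, the second expression is within $b\sigma$ of $s\xi$. Hence $\|\mathrm E_Z(XL_\xi)-\xi\|\le\ell b\sigma$. Now (13) and (14) give

$$(\mathrm E\|A\xi-\xi\|^2)^{1/2}\le\ell b\sigma+e^{1/4}\sigma\le2\ell b\sigma\le\epsilon/8.\tag{15}$$

*Step 3: many large singular values.* Let $\Pi$ be the projection onto the span of the eigenvectors of $AA^*$ with eigenvalue at least $1/16$. Let $d$ be its rank. The operator $(I-\Pi)A$ has norm at most $1/4$, and

$$\xi=\Pi\xi+(I-\Pi)(\xi-A\xi)+(I-\Pi)A\xi.$$

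With $v^2=\mathrm E\|\xi\|^2$, (11) and (15) yield $v\le\tau\sqrt d+\epsilon/8+v/4$. As $v\ge\epsilon/2$, we get $\tau\sqrt d\ge\epsilon/4$, that is,

$$d\ge h/256.\tag{16}$$

Since $\epsilon/\sigma\ge64$, we also have $\sqrt d\ge80$.

*Step 4: covering the noise.* Put $\eta=\sigma\sqrt h/(2560\ell a)$. By (16), $\eta\le\sigma\sqrt d/(160\ell a)$. The set $\mathcal K$ is covered by $e^{2H(\eta)}$ balls of radius $2\eta$.

By (14), with probability at least $1/2$ we have both $X\in2\ell a\mathcal K$ and $\|\Gamma\|\le2\sigma$. On this event $\Pi AZ=\Pi(X-\Gamma)/\sigma$ lies in one of $e^{2H(\eta)}$ fixed balls of radius

$$4\ell a\eta/\sigma+2\le\sqrt d/20.$$

On the range of $\Pi$, the Gaussian vector $\Pi AZ$ has covariance at least $I/16$, and so density at most $(8/\pi)^{d/2}$. Each ball has volume at most $(2\pi e/400)^{d/2}$, and so probability at most $(e/25)^{d/2}\le e^{-d}$. Consequently $1/2\le e^{2H(\eta)-d}$. This gives $H(\eta)\ge d/4\ge h/1024$. □

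### 5.1. Discussion

The constrained risk inequalities of Brown and Low (1996) and Cai, Low and Zhao (2007) compare two parameter values, and lead to logarithmic penalties. Theorem 5 uses exponentially many values at once. It is related to the bias–variance bounds of Low (1995) and Derumigny and Schmidt-Hieber (2023), with the risk in the norm of the class in place of the variance.

The second moment calculation in (12) is the usual one in nonparametric testing (Ingster and Suslina 2003). The role of Step 1 is to produce a suitable prior from entropy alone. This also explains the exponent in Theorem 1: the factor $n^{1/(8\alpha+2)}$ is the ratio of the detection rate $n^{-2\alpha/(4\alpha+1)}$ for a Sobolev ball to $n^{-1/2}$. The use of a polynomial inequality to isolate the linear Hermite term comes from Pisier's bound for the $K$-convexity constant; see Pisier (1989).

We do not claim that our logarithmic factors are sharp. For an arbitrary symmetric class, Theorem 2 characterizes the price variationally but does not give a closed formula for $\kappa$.

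## 6. Proofs of Theorems 1–4

For a real random variable $X$ write $|X|_r=(\mathrm E|X|^r)^{1/r}$. We use Dudley's entropy bound, the equivalence of the moment and exponential forms of sub-Gaussianity, the variational formula for relative entropy, and Gaussian concentration. The last says that $|g(Z)-\mathrm Eg(Z)|_r\le C\sqrt r$ for $1$-Lipschitz $g$. See Boucheron, Lugosi and Massart (2013).

The first lemma is the two-point bound of Donoho and Liu (1991).

**Lemma 1.** *For every loss $(N,r)$ and all $g_0,g_1\in\mathcal F$,*

$$N(g_1-g_0)\le11R_n(N,r)\Big(1+\frac{\|g_1-g_0\|}{\sigma\sqrt r}\Big).$$

**Proof.** Suppose first that $\|g_1-g_0\|\le\sigma\sqrt r$. The Hellinger affinity of the two laws is at least $e^{-r/8}$, so the two error probabilities of any test sum to at least $e^{-r/4}/2$. Under one of the two laws, an estimator therefore has error at least $N(g_1-g_0)/2$ with probability at least $e^{-r/4}/4$. Hence $R_n(N,r)\ge N(g_1-g_0)/(8e^{1/4})$. In general, apply this to a piece of length $\sigma\sqrt r$ of the segment from $g_0$ to $g_1$. □

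The next lemma passes from local losses to all losses. For $L^2$ loss, a related bound on the variance of least squares and other Lipschitz estimators is due to Kur, Putterman and Rakhlin (2023).

**Lemma 2.** *Let $a\ge1$ and $f_*\in\mathcal F$. If $\hat f$ takes values in $f_*+a(\mathcal F-f_*)$ and satisfies (6), then $\Lambda(\hat f)\le Ca\log(2+\Delta/\sigma)$, with $C$ absolute.*

**Proof.** Fix $f\in\mathcal F$ and a loss $(N,r)$. Write $R=R_n(N,r)$ and $\bar r=\max(r,2)$. For a large absolute constant $C_0$ put

$$\vartheta_0=f_*+\frac{\hat f-f_*}{C_0a},\qquad g=f_*+\frac{f-f_*}{C_0a},\qquad\bar\vartheta=\mathrm E_f\vartheta_0.$$

All three belong to $\mathcal F$, and $\hat f-f=C_0a(\vartheta_0-g)$. By (6),

$$\|\bar\vartheta-g\|\le\sigma,\qquad\mathrm Ee^{\langle u,\vartheta_0-\bar\vartheta\rangle}\le e^{\sigma^2\|u\|^2/18}.\tag{17}$$

We use the law of $\vartheta_0$ as a prior. With independent white noises $Z_j$, define

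$$Y_j=\vartheta_j+\sigma Z_j,\qquad\vartheta_{j+1}=\mathrm E(\vartheta_j\mid Y_j).$$

Each $\vartheta_j$ lies in $\mathcal F$ and has mean $\bar\vartheta$. By Jensen's inequality it satisfies the exponential bound in (17).

Let $\vartheta_j'$ be a conditionally independent copy of $\vartheta_j$ given $Y_j$. For any estimator $\delta$, Jensen's inequality and the triangle inequality give

$$|N(\vartheta_j-\vartheta_{j+1})|_r\le|N(\vartheta_j-\vartheta_j')|_r\le2|N(\vartheta_j-\delta(Y_j))|_r.$$

Taking the infimum over $\delta$, we obtain

$$|N(\vartheta_j-\vartheta_{j+1})|_r\le2R.\tag{18}$$

We next show that $\vartheta_j$ contracts towards $\bar\vartheta$. Put $\xi=\vartheta_j-\bar\vartheta$ and $v_j=(\mathrm E\|\xi\|^{\bar r})^{1/\bar r}$. Let $I(Y_j)$ be the relative entropy of the posterior law of $\vartheta_j$ with respect to its prior law. The variational formula gives

$$\langle u,\vartheta_{j+1}-\bar\vartheta\rangle\le I(Y_j)+\sigma^2\|u\|^2/18$$

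for all $u$. Hence $\|\vartheta_{j+1}-\bar\vartheta\|^2\le2\sigma^2I(Y_j)/9$.

The log-likelihood ratio of $\bar\vartheta+x$ to $\bar\vartheta$ is $\{\langle x,Y_j-\bar\vartheta\rangle-\|x\|^2/2\}/\sigma^2$. Since $\mathrm E\xi=0$, Jensen's inequality shows that the logarithm of the marginal likelihood ratio is at least $-\mathrm E\|\xi\|^2/(2\sigma^2)$. Therefore

$$0\le I(Y_j)\le\mathrm E\Big(\frac{\|\xi\|^2}{2\sigma^2}+\frac{\langle\xi,Z_j\rangle}\sigma\,\Big|\,Y_j\Big)+\frac{\mathrm E\|\xi\|^2}{2\sigma^2}.$$

As $\xi$ and $Z_j$ are independent, $|I(Y_j)|_{\bar r/2}\le v_j^2/\sigma^2+\sqrt{\bar r}\,v_j/\sigma$. It follows that

$$v_{j+1}\le\tfrac12(v_j+\sigma\sqrt{\bar r}).$$

Now $v_0\le\Delta$, so $v_m\le\sigma+\sigma\sqrt{\bar r}$ for $m=\lceil\log_2(2+\Delta/\sigma)\rceil$. By (17), $(\mathrm E\|\vartheta_m-g\|^r)^{1/r}\le4\sigma\sqrt r$. Lemma 1 then gives $|N(\vartheta_m-g)|_r\le55R$. Together with (18), this yields $|N(\hat f-f)|_r\le C_0a(2m+55)R$. □

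**Proof of Theorem 2.** By (2), an estimator of price $a$ satisfies (6), and satisfies (5) on letting $r\to\infty$. Conversely, (5) at $f=0$ shows that $\hat f\in2a\mathcal F$ almost surely, under each of the mutually equivalent laws in (1). Apply Lemma 2 with $f_*=0$ and with $2a$ in place of $a$. □

Call an estimator *non-expansive* if it is a $1$-Lipschitz function of the projection $Y_E$ of $Y$ onto a finite-dimensional space $E$. Gaussian concentration and Lemma 2 give the following criterion, for $a\ge1$, $f_*\in\mathcal F$ and $n\ge2$.

> **(A)** A non-expansive estimator with values in $f_*+a(\mathcal F-f_*)$, and with $\|\mathrm E_f\hat f-f\|\le Ca\sigma$ on $\mathcal F$, has price at most $C'a\log n$.

Two further facts are needed for the least squares estimators. Let $\phi$ be a proper closed convex function on $E$. Let $\Psi(y)$ and $P(y)$ be the minimum and the minimizer of $\frac12\|y-g\|^2+\phi(g)$ over $g\in E$. Then $P$ is $1$-Lipschitz, and $\Psi$ is convex with $1$-Lipschitz gradient $y-P(y)$ (Moreau 1965). So $\Phi(x)=\mathrm E\Psi(x+\sigma Z_E)$ is also convex with $1$-Lipschitz gradient. Comparing $\Phi(x)$ with $\Phi(x-\nabla\Phi(x))$ gives

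$$\|\mathrm EP(x+\sigma Z_E)-x\|^2=\|\nabla\Phi(x)\|^2\le2\{\Phi(x)-\inf\Phi\}.\tag{19}$$

**Lemma 3.** *Suppose $H(\epsilon)\le C\epsilon^{-1/\alpha}$ with $\alpha>1/2$. For $a\ge1$ and a finite-dimensional space $E$, put*

$$D=(na^2)^{1/(2\alpha+1)},\qquad T=\sup_{g\in a\mathcal K\cap E}\{\sigma\langle g,Z\rangle-\|g\|^2/4\}.$$

*Then $|T|_r\le C\sigma^2(D+r)$ for all $r\ge1$.*

**Proof.** Let $t=\sigma\sqrt D$. Let $w$ be the supremum of $\langle g,Z\rangle$ over $g\in a\mathcal K\cap E$ with $\|g\|\le t$. Dudley's bound gives

$$\mathrm Ew\le C\int_0^t(a/\epsilon)^{1/(2\alpha)}\,\mathrm d\epsilon\le Ct\sqrt D.$$

By concentration, $|w|_{2r}\le Ct(\sqrt D+\sqrt r)$. Scaling shows that $\langle g,Z\rangle\le w(1+\|g\|/t)$ on $a\mathcal K\cap E$. Hence $0\le T\le\sigma w+\sigma^2w^2/t^2$, and the result follows. □

**Proof of Theorem 1.** *Lower bounds.* Contracting a packing towards one of its points shows that $h$ is non-increasing. Splitting an $\epsilon$-separated set among $e^{H(2\epsilon)}$ balls of radius $2\epsilon$ gives $H(\epsilon)\le H(2\epsilon)+h(\epsilon)$. Thus, for $j\ge1$,

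$$h(\epsilon)\le H(\epsilon)\le H(2^j\epsilon)+jh(\epsilon).\tag{20}$$

For $t>0$ put $\eta(t)=\sup\{\eta:H(\eta)\ge t\}\le\Delta$.

Let $\hat f$ have price $\Lambda$ for the global and local losses with $r=2$. We may assume $\Lambda\le n$. By (2), condition (9) holds with $a=b=\Lambda$, and we can choose $\ell\le C(\log n)^2$. Suppose that $h(\epsilon)\ge512n^2\epsilon^4$. Then either $\epsilon<16\ell\Lambda\sigma$ or (10) holds. In both cases

$$\Lambda\ge\frac c{(\log n)^2}\,\epsilon\sqrt n\,\min\Big\{1,\frac{\epsilon}{\eta(h(\epsilon)/1024)}\Big\}.\tag{21}$$

If $H(\epsilon)\asymp\epsilon^{-1/\alpha}$, then (20) with a large fixed $j$ gives $h(\epsilon)\asymp\epsilon^{-1/\alpha}$. Hence $\eta(h(\epsilon)/1024)\le C\epsilon$. The choice $\epsilon=c_1n^{-2\alpha/(4\alpha+1)}$ is allowed for small $c_1$, and (21) becomes the lower bound in (4).

For a general class, (20) with $2^j\epsilon>\Delta$ shows that $h$ and $H$ differ by a factor $O(\log(1/\epsilon))$. Take a sequence $\epsilon\to0$ along which $\log h(\epsilon)/\log(1/\epsilon)\to1/\alpha$, and put $n=\lfloor(h(\epsilon)/512)^{1/2}\epsilon^{-2}\rfloor$.

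If $0<\alpha<\infty$, then $\epsilon=n^{-2\alpha/(4\alpha+1)+o(1)}$. Also $\eta(t)\le t^{-\alpha+o(1)}$, so the minimum in (21) is $n^{-o(1)}$. If $\alpha=0$, then $\epsilon=n^{-o(1)}$ and we use $\eta\le\Delta$. In both cases $\kappa\ge1/(8\alpha+2)$. For $\alpha=\infty$ this bound is trivial.

*First upper bound.* Suppose $H(\epsilon)\le n\epsilon^2$. Let $\hat f$ maximize the likelihood over a maximal $\epsilon$-separated subset of $\mathcal F$. Compare each candidate with a point of this set within $\epsilon$ of $f$. A union bound gives

$$\mathrm P_f(\|\hat f-f\|>t)\le\exp\{H(\epsilon)-t^2/(32\sigma^2)\},\qquad t\ge2\epsilon.$$

So $(\mathrm E_f\|\hat f-f\|^r)^{1/r}\le C(\epsilon+\sigma\sqrt r)$, and Lemma 1 gives $\Lambda(\hat f)\le C(1+\epsilon\sqrt n)$. If $H(\epsilon)\le C\epsilon^{-1/\alpha}$, take $\epsilon\asymp n^{-\alpha/(2\alpha+1)}$ to obtain $\Lambda_n\le Cn^{1/(4\alpha+2)}$. For any class, $\epsilon=2\Delta$ gives $\Lambda_n\le C\sqrt n$.

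*Second upper bound.* Suppose $H(\epsilon)\le C\epsilon^{-1/\alpha}$ with $\alpha>1/2$. Translate so that $0\in\mathcal F$. Let $E$ be the span of a finite $\sigma$-net of $\mathcal F$, and put $\mathcal F_0=\mathcal F\cap E$. Take $a=n^{1/(6\alpha+1)}$, so that $D=a^3$ in Lemma 3.

Let $\phi$ be zero on $a\mathcal F_0$ and infinite elsewhere, so that $P$ is the projection onto $a\mathcal F_0$. The function $\Phi$ is coercive and has a minimizer $x_*$. As its gradient vanishes there, $x_*=\mathrm EP(x_*+\sigma Z_E)\in a\mathcal F_0$. Put

$$f_*=x_*/a,\qquad v=x_*-f_*,\qquad\hat f=P(Y_E+v)-v.$$

This estimator is non-expansive, with values in $f_*+a(\mathcal F-f_*)$.

For $x\in a\mathcal F_0$,

$$\Phi(x)=\tfrac12\sigma^2\dim E-\mathrm E\sup_{g\in a\mathcal F_0}\{\sigma\langle g-x,Z\rangle-\tfrac12\|g-x\|^2\}.$$

The supremum lies between $0$ and $T$. Hence $\Phi(x)-\Phi(x_*)\le\mathrm ET\le C\sigma^2a^3$ on $a\mathcal F_0$. If $f\in\mathcal F_0$, then $f+v=a^{-1}(af)+(1-a^{-1})x_*$, and convexity gives

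$$\Phi(f+v)-\Phi(x_*)\le a^{-1}\{\Phi(af)-\Phi(x_*)\}\le C\sigma^2a^2.$$

By (19), the bias is at most $Ca\sigma$ on $\mathcal F_0$. Since $\hat f$ is non-expansive and $\mathcal F_0$ contains a $\sigma$-net, the bias on $\mathcal F$ is larger by at most $2\sigma$. Criterion (A) gives $\Lambda_n\le Ca\log n$.

These two bounds complete the proof of (4). For a general class, $H(\epsilon)\le C\epsilon^{-1/\alpha'}$ for every $0<\alpha'<\alpha$. Letting $\alpha'\uparrow\alpha$ gives the upper bound in (3). The case $\alpha=0$ is covered by $\Lambda_n\le C\sqrt n$. □

**Proof of Theorem 3.** Write $\rho=\rho_n$ and $D=2^J$. The definitions give

$$D\asymp\rho^{2+\bar p},\qquad\sigma D^{\alpha+1/2}\asymp\rho,\qquad\rho\le\sqrt n.\tag{22}$$

*Upper bound.* On $\mathcal F$ we have $\|\theta_{j,\cdot}\|_{\ell^{\bar p}}\le C2^{-j\bar s}$, using Hölder's inequality if $p>2$. Let $\Omega$ be the event that $|z_{j,k}|\le\lambda$ for all $j<J_1$ and all $k$. The number $2^{J_1}$ is bounded by a power of $n$. So $\mathrm P(\Omega^c)$ is smaller than any prescribed power of $1/n$ when $C_1$ is large.

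On $\Omega$ we have $|\tilde\theta_{j,k}|\le|\theta_{j,k}|$ for $j\ge J$. The noise at levels $j<J$ has Besov norm at most $C\lambda\sigma D^{\alpha+1/2}\le C\lambda\rho$. Hence $\hat f=\tilde f$ on $\Omega$ when $C_2$ is large.

On $\Omega$ we also have $|\tilde\theta_{j,k}-\theta_{j,k}|\le\min(|\theta_{j,k}|,2\lambda\sigma)$ for $J\le j<J_1$. By (22),

$$\sum_{j\ge J}\sum_k(\tilde\theta_{j,k}-\theta_{j,k})^2\le C(\lambda\sigma)^{2-\bar p}D^{-\bar p\bar s}+C\sigma^2\le C\lambda^2\sigma^2\rho^2.$$

The random function $\hat f-f-\sigma\sum_{j<J}\sum_kz_{j,k}\psi_{j,k}$ has the same mean as $\hat f-f$. Its norm is at most $C\lambda\sigma\rho$ on $\Omega$, and its second moment is bounded by a fixed power of $n$. By the Cauchy–Schwarz inequality on $\Omega^c$, the bias of $\hat f$ is at most $C\lambda\sigma\rho$. The estimator is non-expansive, so (A) applies with $a=C_2\lambda\rho$.

*Lower bound.* Now put $\lambda=2\sqrt{\log n}$ and

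$$(k,\mu)=\begin{cases}(\lceil\rho^2\rceil,\ 1/\lambda),&p<2,\\(D/2,\ 1/(\lambda\rho)),&p\ge2.\end{cases}$$

In both cases $\mu\sqrt k\asymp\rho/\lambda$, and $k\le D/2$ for large $n$.

For $x\in\mathbb R^D$, write $\mathrm E_x$ for expectation under $f=\sigma\sum_ix_i\psi_{J,i}$. Let $\mathcal Z_k$ be the set of vectors in $\{-1,0,1\}^D$ with exactly $k$ non-zero entries. If $x=\mu\zeta$ with $\zeta\in\mathcal Z_k\cup\mathcal Z_{k-1}$, the Besov norm of $f$ is at most $C\rho\mu(k/D)^{1/p}\le C/\lambda$. So $f\in\mathcal F$ for large $n$.

Let $\hat f$ be any estimator, of price $\Lambda$, and put $\delta_i=\langle\hat f,\psi_{J,i}\rangle/\sigma$. We may assume $\Lambda\le\mu\sqrt k/2$, since otherwise the bound holds. By (2) the bias is at most $\Lambda\sigma$. Hence, for $\zeta\in\mathcal Z_k$,

$$\frac1k\sum_i\zeta_i\mathrm E_{\mu\zeta}\delta_i\ge\mu-\frac\Lambda{\sqrt k}\ge\frac\mu2.$$

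Choose $\zeta\in\mathcal Z_k$ uniformly and then $i$ uniformly in its support. This is equivalent to choosing uniformly $\zeta'\in\mathcal Z_{k-1}$, an index $i$ outside its support, and a sign. So the average over $(\zeta',i)$ of

$$\tfrac12(\mathrm E_{\mu\zeta'+\mu e_i}\delta_i-\mathrm E_{\mu\zeta'-\mu e_i}\delta_i)=e^{-\mu^2/2}\,\mathrm E_{\mu\zeta'}\{\delta_i\sinh(\mu z_{J,i})\}\tag{23}$$

is at least $\mu/2$. Here $e_i$ is the $i$th coordinate vector.

We have $|\sinh\mu z|\le2\mu\lambda$ for $|z|\le\lambda$, and $|\sinh\mu z|\le\mu e^{|z|}$ for all $z$. Since $\zeta'_i=0$, (2) gives $\mathrm E_{\mu\zeta'}\delta_i^2\le\Lambda^2\le Cn$. Also $\mathrm E\{e^{2|z|}1(|z|>\lambda)\}=n^{-2+o(1)}$. By the Cauchy–Schwarz inequality, (23) is at most

$$2\mu\lambda\,\mathrm E_{\mu\zeta'}|\delta_i|+o(\mu),$$

uniformly in $(\zeta',i)$.

Thus, for large $n$, some $\zeta'$ satisfies $\mathrm E_{\mu\zeta'}\|\delta\|_{\ell^1}\ge D/(16\lambda)$. Since $\|\delta\|_{\ell^p}\ge D^{1/p-1}\|\delta\|_{\ell^1}$, the global bound in (2) gives

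$$1+2\Lambda\ge\mathrm E_{\mu\zeta'}\|\hat f\|_{\mathcal F}\ge c\,\sigma D^{\alpha+1/2}/\lambda\ge c\rho/\lambda.$$

□

**Remark.** The last step can be run with the $B^\beta_{p,q}$ norm, $\beta<\alpha$, as the global loss. The lower bound is then multiplied by $D^{\beta-\alpha}$. So the exponent in Theorem 3 is approached arbitrarily closely using only losses under which uniformly consistent estimation is possible.

**Proof of Theorem 4.** Normalize so that $\|\cdot\|_{\mathcal F}\le\|\cdot\|_*\le C\|\cdot\|_{\mathcal F}$. Take $E$ and $\mathcal F_0$ as in the proof of Theorem 1. Put $a=n^{1/((4+2p)\alpha+p)}$, so that $D=a^{2+p}$ in Lemma 3. Let

$$\phi(g)=\sigma^2a^2\|g\|_*^p,\qquad\tilde f=P(Y_E).$$

Fix $f\in\mathcal F_0$. Using $P(y)\pm f$ as trial points and applying (8), we find

$$\Psi(y+f)+\Psi(y-f)\le2\Psi(y)+C\sigma^2a^2.$$

The function $\Phi$ is even and convex, so it is minimized at $0$, and $\Phi(f)-\Phi(0)\le C\sigma^2a^2$. By (19), the bias of $\tilde f$ at $f$ is at most $Ca\sigma$.

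It remains to bound the size of $\tilde f$. Put $g=\tilde f-f$ and $s=\|\tilde f\|_{\mathcal F}/a$. Then $g/(1+s)\in a\mathcal K\cap E$, so $\sigma\langle g,Z\rangle\le(1+s)T+\|g\|^2/4$. Comparing the penalized criterion at $\tilde f$ and at $f$ gives

$$\tfrac14\|g\|^2+\sigma^2Ds^p\le(1+s)T+C\sigma^2a^2.$$

By Lemma 3 with $r=D$, the event $\Omega=\{T\le C\sigma^2D\}$ has probability at least $1-e^{-D}$ for a suitable $C$. Since $p>1$, on $\Omega$ we obtain $s\le C_3$ and $\|g\|^2\le C\sigma^2D$, for a constant $C_3\ge1$. The variable $\|g\|$ is $\sigma$-Lipschitz in $Z$, and $\mathrm P(\Omega)\ge1/2$. Concentration therefore gives $\mathrm E\|g\|^2\le C\sigma^2D$.

Let $\hat f$ be the projection of $\tilde f$ onto $C_3a\mathcal F_0$. It is non-expansive, and

$$\mathrm E\|\hat f-\tilde f\|\le\mathrm E(\|g\|1_{\Omega^c})\le C\sigma\sqrt D\,e^{-D/2}\le C\sigma.$$

Its bias is thus at most $Ca\sigma$ on $\mathcal F_0$, and hence on $\mathcal F$ after increasing $C$. Criterion (A) completes the proof. □
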